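\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\pv}[1]{[\![#1]\!]}
\newcommand{\net}{\mathcal{N}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\sloppy

\title{On the expressive power of clause learning:\\ a quasi-polynomial simulation of lazy clause generation\\ with propagators of bounded arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
On partial truth assignments, unit resolution has the expressive power of monotone circuits. We show that clause learning has, up to a quasi-polynomial overhead, the power of a whole lazy clause generation solver over exponentially large integer domains. Consider a constraint network of size $s$ whose variables are written in binary and whose constraints have arbitrary monotone bounds propagators of arity at most $k$, given as circuits. For any budget $T$, we construct a \textsc{cnf} encoding of size $(sT)^{O(k+\log sT)}$. Under any partial assignment of the inputs, every lazy refutation of size at most $T$ becomes a resolution refutation of this encoding of size $(sT)^{O(k+\log sT)}$. The encoding is built without knowing which of the exponentially many bound literals the lazy solver will create. For bounds propagation without search and fixed $k$, the overhead is polynomial and no budget is needed. Linear inequalities and the Hall interval explanations of \textsc{alldifferent} are covered at any arity. As a consequence, the interpolation pair of resolution over cutting planes, with binary coefficients, reduces in quasi-polynomial time to the canonical pair of resolution. The results are unconditional. They concern the existence of short refutations, not the ability of a given branching heuristic to find them.
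\end{abstract}

\section{Introduction and motivations}

A constraint problem can be given to a dedicated solver, or it can be translated into a \textsc{cnf} formula and given to a \textsc{sat} solver. What is lost in the translation? For unit resolution the answer is known: a filtering function has a small encoding exactly when it has a small monotone circuit \cite{BKNW,Bailleux}. Bailleux \cite{Bailleux} ends his report by asking for the expressive power of clause learning, and for the problems on which a \textsc{sat} solver can keep up with a dedicated one.

The natural competitor is a solver based on \emph{lazy clause generation} \cite{OSC,FS}. It runs propagators on integer variables, explains their deductions by clauses, and learns from conflicts. It has two apparent advantages over any encoding written in advance. Its propagators are arbitrary programs, whereas unit resolution only evaluates monotone circuits. It also creates a literal such as $[X\geq c]$ at the moment when the constant $c$ turns up. If $X$ has $b$ bits, there are $2^b$ candidates for $c$, and the useful ones depend on the input and on the search. Large values of $b$ arise even in Boolean problems, through the partial sums of pseudo-Boolean constraints with large coefficients.

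This leads to the question studied here: ``Can a formula whose size is far below the size of the domains support all the reasoning of such a solver?''

We prove that it can, for propagators of bounded arity. Let a network have size $s$, variables of at most $b$ bits, and monotone propagators of arity at most $k$.
\begin{itemize}
\item There is an encoding of size $O(b^ks)$ on which clause learning simulates bounds propagation, with polynomial overhead when $k$ is fixed (Theorem~\ref{th:narrow} and Corollary~\ref{cor:prop}).
\item For any $T$, there is an encoding of size $(sT)^{O(k+\log sT)}$ on which clause learning simulates, within the same bound, every lazy refutation of size at most $T$. The nogoods of the refutation may involve any number of variables and any constants (Theorem~\ref{th:main}).
\end{itemize}
We assume that the propagators are monotone and that each explanation can be confirmed by running the propagator again. We do not assume that the correctness of a propagator has a short proof in any proof system.

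The main step is a statement about resolution alone (Theorem~\ref{th:elim}). Fix a list of words of Boolean variables. Then extension variables that test whether one of these words equals a constant, chosen freely by the refutation, can all be replaced by one formula that does not depend on the constants. This formula computes fingerprints of the words under many hash functions. For each hash function, the refutation is replayed on the fingerprints, and it proves that this function has a collision. The weak pigeonhole principle then shows, within resolution, that they cannot all have one.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:models} defines the two models to be compared. Section~\ref{sec:power} proves the simulations and their consequences. Section~\ref{sec:synthesis} states what remains open.

\section{Related works}\label{sec:related}

Three lines of research are relevant.

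The first one studies deduction on encodings of constraints. The correspondence between unit resolution and monotone circuits is due to Bessiere, Katsirelos, Narodytska and Walsh \cite{BKNW} and to Bailleux \cite{Bailleux}. Gwynne and Kullmann \cite{GK} explain that resolution of constant width has the same power up to polynomials. Jeavons and Petke \cite{JP} show that clause learning simulates local consistency of any fixed order, on encodings that enumerate the domains. Krapivin, Przybocki and Subercaseaux \cite{KPS} use hashing inside encodings to reduce the number of clauses, which is a different objective from ours.

The second one concerns integer variables. The order encoding \cite{Tamura} has a variable for every literal $[X\geq c]$. Lazy clause generation \cite{OSC,FS} can be viewed as clause learning on an encoding of this kind, of size exponential in $b$, that is produced on demand. Binary encodings such as that of Warners \cite{Warners} are small, but they have no literal for a general bound. Special constructions restore propagation for particular constraints, such as a single pseudo-Boolean inequality \cite{BBR}. In general, a nogood that bounds $w$ variables can be split into $(2b)^w$ clauses on bits. This dyadic decomposition is classical, and it is used for resolution on boxes by Abo Khamis, Ngo, R\'e and Rudra \cite{ANRR}. It underlies our Theorem~\ref{th:narrow}. These two direct simulations are exponential, in $b$ and in $w$ respectively. To our knowledge, no quasi-polynomial simulation was known, even for networks of linear inequalities.

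The third one belongs to proof complexity. Our main theorem is an effective simulation in the sense of Pitassi and Santhanam \cite{PS}: the instance may be re-encoded, knowing a bound on the size of the proof but not the proof. What resolution achieves after re-encoding is described by its canonical pair, which is equivalent to the interpolation pairs of $\mathrm{Res}(2)$ and of the depth one sequent calculus \cite{AB,BPT,PudlakPairs}. We borrow three ideas. The fingerprints follow the tree hashing of Wegman and Carter \cite{WC}. Lemma~\ref{lem:php} is the proof of the weak pigeonhole principle by Maciel, Pitassi and Woods \cite{MPW}, which refines that of Paris, Wilkie and Woods \cite{PWW}; as in \cite{AB}, it is turned into a resolution proof by naming small conjunctions. The use of this principle to remove random choices from a proof is familiar in bounded arithmetic \cite{Jerabek,BKZ}.

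\section{Clause learning and lazy derivations}\label{sec:models}

\subsection{Clause learning}

Clauses and partial truth assignments are sets of literals. We write $\phi|_I$ for the formula $\phi$ together with the unit clauses of $I$. For a clause $C$, we write $\neg C$ for the unit clauses that falsify its literals. Logarithms are in base two, and $[n]=\{1,\dots,n\}$.

\begin{definition}[derivation]
A clause $C$ is \emph{learnable} from a formula $\Phi$ if unit resolution on $\Phi\wedge\neg C$ reaches a conflict. A \emph{derivation} of length $L$ from $\Phi$ is a sequence of $L$ clauses, each learnable from $\Phi$ and the preceding ones. It is a \emph{refutation} if it ends with the empty clause.
\end{definition}

This is the usual format of proofs produced by clause learning \cite{GN}. A resolvent of two clauses is learnable from them. Conversely, a subclause of any learnable clause that is not a tautology can be derived with at most one resolution step per variable. Refutations are therefore polynomially equivalent to resolution refutations. A conflict-driven solver with restarts simulates them with polynomial overhead if its decisions are suitably chosen \cite{PD}.

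\begin{lemma}\label{lem:context}
Let $C_1,\dots,C_L$ be a derivation from $\Psi$.
\begin{enumerate}
\item Replacing variables by variables in $\Psi$ and in the $C_i$, not necessarily injectively, gives a derivation.
\item Let $\Gamma$ be a clause and $\Phi$ a formula such that $D\vee\Gamma$ contains a clause of $\Phi$ for every clause $D$ of $\Psi$. Then $C_1\vee\Gamma,\dots,C_L\vee\Gamma$ is a derivation from $\Phi$. In particular, a refutation of $\Psi$ becomes a derivation of $\Gamma$ from $\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Follow the run of unit resolution that justifies $C_i$. Each step uses a clause whose literals are all false, with at most one exception. By induction along the run, either the new run has already reached a conflict, or the corresponding new clause has all its literals false, except possibly the corresponding one. In the second case, this uses the fact that the literals of $\Gamma$ are assumed false.
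\end{proof}

As in \cite{Bailleux}, a \emph{matching function} maps a set of partial assignments of input variables to $\{\texttt{yes},\texttt{no}\}$.

\begin{definition}[computing by clause learning]\label{def:cost}
A matching function $f$ is \emph{computed by clause learning with cost $S$} if there is a formula $\phi$ of size at most $S$ such that $\phi|_I$ has a refutation of length at most $S$ when $f(I)=\texttt{yes}$, and is satisfiable when $f(I)=\texttt{no}$.
\end{definition}

It is enough to consider the detection of inconsistency, since a literal $l$ is forced under $I$ exactly when $I\cup\{\bar l\}$ is inconsistent.

\subsection{Networks}

An \emph{integer variable} $X$ of length $\beta\geq1$ has domain $\{0,\dots,2^\beta-1\}$. It is written with $\beta$ bits, the most significant first, and it is \emph{Boolean} if $\beta=1$. Negative numbers are handled by a shift. A \emph{box} is a product of nonempty intervals.

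\begin{definition}[checker, network]
A \emph{checker} on a list of distinct integer variables, called its \emph{scope}, is a Boolean circuit that reads the endpoints of a box on these variables and accepts or rejects it. Every box contained in a rejected box must be rejected. A tuple \emph{satisfies} the checker if the box reduced to this tuple is accepted.

A \emph{network} $\net$ consists of integer variables, checkers, and a set of Boolean variables designated as \emph{inputs}. A \emph{solution} is an assignment that satisfies all the checkers. The \emph{size} $s\geq2$ is the total number of bits plus the total size of the circuits. The \emph{arity} $k\geq1$ bounds the size of the scopes.
\end{definition}

The circuits may contain negations. A bounds propagator $P$ that is contracting, monotone and exact on single tuples gives a checker: reject $B$ when $P(B)$ is empty. The deductions of $P$ are then rejections. Indeed, if a box $B'\subseteq B$ is disjoint from $P(B)$, then $P(B')\subseteq P(B)\cap B'=\emptyset$.

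A \textsc{cnf} formula is an \emph{encoding} of $\net$ if its models, restricted to the bits of the variables of $\net$, are exactly the solutions.

\subsection{Lazy derivations}

A \emph{block} $B$ assigns to each variable $X$ a subset $B(X)$ of its domain, called its \emph{side}. It stands for the nogood ``no solution lies in $\prod_X B(X)$''. Only the sides that differ from the whole domain are \emph{listed}, each as a union of intervals. Any clause on literals $[X\geq c]$, $[X=c]$ and their negations corresponds to a block, namely the set of assignments that falsify it.

\begin{definition}[lazy derivation]
Let $I$ be a partial assignment of the inputs of $\net$. A \emph{lazy derivation} under $I$ is a sequence of blocks in which each block $B$ is of one of the following kinds.
\begin{description}
\item[Trivial block.] Some side is empty, or the side of an input excludes the value given by $I$.
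\item[Explanation.] Some checker rejects every box contained in the product of the sides of $B$ on its scope.
\item[Resolvent.] There are earlier blocks $B',B''$ and a \emph{pivot} $X$ such that $B(X)\subseteq B'(X)\cup B''(X)$, and $B(Y)\subseteq B'(Y)\cap B''(Y)$ for all $Y\neq X$.
\end{description}
It is a \emph{lazy refutation} if the last block has no listed side. Its \emph{size} is the total number of blocks, listed sides and intervals. Its \emph{width} is the largest number of non-Boolean variables with a listed side in one block.
\end{definition}

Resolution on a bound or equality literal is an instance of the third rule. The clauses that relate the literals of one variable are trivial blocks. Hence a lazy clause generation run that proves inconsistency yields a lazy refutation of size polynomial in the length of the run, whatever its branching, restart and learning policies. The only condition is that its explanations are confirmed by the checkers. This is the case when a deduction is explained by the current bounds. It is the case for all valid explanations of a constraint if its checker rejects every box that contains no satisfying tuple.

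\subsection{Two global constraints}

Some propagators of unbounded arity fit into this model after a decomposition. For \textsc{alldifferent}, the decomposition of \cite{BKNQW} enumerates the intervals of the domain, so we need another one.

\begin{lemma}\label{lem:global}
A linear inequality, or an \textsc{alldifferent} constraint, on $X_1,\dots,X_n$ can be replaced by a network of polynomial size and arity at most $4$ whose solutions project onto the tuples of the constraint. In this network, the following blocks have lazy derivations of polynomial size:
\begin{enumerate}
\item for the inequality, any block throughout which it is violated;
\item for \textsc{alldifferent}, any block that confines more than $d-c+1$ of the variables to an interval $[c,d]$.
\end{enumerate}
\end{lemma}

\begin{proof}
All the checkers below use interval arithmetic. Blocks with an empty side are trivial, so we ignore them.

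For $\sum_j a_jX_j\leq c$, introduce variables with $S_0=0$, $S_j=S_{j-1}+a_jX_j$ and $S_n\leq c$. Given the block $B$, let $m_j$ be the minimum of $\sum_{i\leq j}a_iX_i$ on $B$. The block $\{S_0<0\}$ and the blocks $\{S_{j-1}\geq m_{j-1},\ X_j\in B(X_j),\ S_j<m_j\}$ are explanations. Resolving on $S_0,S_1,\dots$ gives $B\cap\{S_j<m_j\}$ for each $j$. Since $m_n>c$, the block $\{S_n\geq m_n\}$ is an explanation, and a last step gives $B$.

For \textsc{alldifferent}, let $Y_{j,r}$ be the $r$-th smallest of $X_1,\dots,X_j$. It is the constant $-\infty$ for $r\leq0$ and the constant $+\infty$ for $r>j$. The constraints are
\[
Y_{j,r}=\max\bigl(Y_{j-1,r-1},\min(X_j,Y_{j-1,r})\bigr)\quad(1\leq r\leq j\leq n),
\qquad Y_{n,r}<Y_{n,r+1}\quad(1\leq r<n).
\]
For any threshold $\theta$, the clauses expressing
\[
Y_{j,r}\leq\theta\iff Y_{j-1,r-1}\leq\theta\ \wedge\ (X_j\leq\theta\ \vee\ Y_{j-1,r}\leq\theta)
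\]
are explanations. Let $H$ be the set of indices of the confined variables, and let $h_j=|H\cap[j]|$. We keep the hypotheses $X_i\in[c,d]$, $i\in H$, in all the blocks, and derive
\[
Y_{j,r}<c\ \Longrightarrow\ Y_{j,r+h_j}\leq d
\]
for all $j$ and all integers $r$. Only $O(n^2)$ of these implications are not vacuous, and those with $j=0$ are. If $j\notin H$, the implication follows from those for $(j-1,r-1)$ and $(j-1,r)$, because $X_j<c$ implies $X_j\leq d$. If $j\in H$, then $Y_{j,r}<c$ gives $Y_{j-1,r}<c$, hence $Y_{j-1,r+h_j-1}\leq d$, hence $Y_{j,r+h_j}\leq d$. Each case takes a bounded number of resolution steps.

Finally, let $h=h_n>d-c+1$ and suppose $Y_{n,r}<c$, which holds for $r=0$. Then $Y_{n,r+h}\leq d$. This is a contradiction if $r+h>n$. Otherwise the strict inequalities give $Y_{n,r+1}\leq d-h+1<c$, and we continue with $r+1$.
\end{proof}

\section{Expressive power of clause learning}\label{sec:power}

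\subsection{The binary encoding}

Let $X$ be an integer variable and $u$ a bit string no longer than $X$. The values of $X$ that start with $u$ form an interval, which we also denote by $u$. We write $\langle X,u\rangle$ for the literals stating that $X$ starts with $u$. A \emph{partition} of $X$ is the set of leaves of a binary tree of prefixes in which the root is split and every internal node has both its children. Its elements are called \emph{cells}.

\begin{lemma}[case analysis]\label{lem:cases}
Let $\mathcal{P}_1,\dots,\mathcal{P}_r$ be partitions of distinct variables $X_1,\dots,X_r$, and let $\Gamma$ be a clause. Suppose that for every tuple of cells, unit resolution reaches a conflict on $\Phi\wedge\neg\Gamma\wedge\bigwedge_j\langle X_j,u_j\rangle$. Then $\Gamma$ has a derivation from $\Phi$ of length at most $2\prod_j|\mathcal{P}_j|$.
\end{lemma}

\begin{proof}
Stack the $r$ trees into one decision tree with $\prod_j|\mathcal{P}_j|$ leaves. Going up from the leaves, learn at each node the disjunction of $\Gamma$ and of the negation of the path to this node. At an internal node, the clauses of the two children propagate opposite values of the tested bit.
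\end{proof}

\begin{lemma}\label{lem:cells}
Given a lazy derivation of size at most $T$ in a network of size $s$, the variables have partitions with at most $4sT$ cells in total, such that every side in the derivation is a union of cells.
\end{lemma}

\begin{proof}
Let $X$ have length $\beta\leq s$ and $t_X$ listed intervals. Split the root, and keep splitting any node that is neither inside nor disjoint from one of these intervals. Such a node straddles one of the $2t_X$ boundaries, and each boundary is straddled by at most $\beta$ nodes. So $X$ has at most $2+2\beta t_X$ cells. The sum is at most $2s+2sT$.
\end{proof}

\begin{definition}[binary encoding]
For each checker of $\net$, with scope $X_1,\dots,X_r$, and each choice of lengths $\lambda_j$ between $1$ and the length of $X_j$, take a copy of the circuit. Its lower endpoint for $X_j$ is wired to the first $\lambda_j$ bits of $X_j$ followed by zeros. Its upper endpoint is wired to the same bits followed by ones. The formula $\bin(\net)$ consists of the usual gate clauses of all the copies, and of unit clauses stating that they all accept.
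\end{definition}

If the variables have at most $b$ bits, then $\bin(\net)$ has size $O(b^ks)$. It is an encoding of $\net$. Indeed, the copies of full length test the constraints themselves, and a box that contains a satisfying tuple is never rejected. Since unit resolution evaluates a circuit whose inputs are all assigned, we have the following property.

\begin{quote}
$(\ast)$\quad If a checker rejects a product of cells $u_1\times\dots\times u_r$, then unit resolution reaches a conflict on $\bin(\net)\wedge\bigwedge_j\langle X_j,u_j\rangle$.
\end{quote}

\begin{example}
Let $X$ and $Y$ have three bits, and let the checker for $XY\leq20$ reject a box when the product of its lower endpoints exceeds $20$. Suppose that $X$ starts with $1$ and $Y$ with $11$. The copy with lengths $(1,2)$ then reads the box $[4,7]\times[6,7]$ and produces a conflict, although three bits are unassigned. It does not matter how the circuit multiplies.
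\end{example}

\begin{theorem}\label{th:narrow}
Let $\net$ have size $s$ and arity $k$. If $\net$ has a lazy refutation under $I$ of size $T$ and width $w$, then $\bin(\net)|_I$ has a refutation of length at most $2T(4sT)^{w+k}$.
\end{theorem}

\begin{proof}
Take the partitions of Lemma~\ref{lem:cells} and let $q=4sT$. For each block $B$ in turn, and each choice of one cell in every listed side of $B$, we derive the clause $\Gamma$ that negates the chosen prefixes. A listed Boolean side has at most one cell, so there are at most $q^w$ choices.

If $B$ has an empty side, there is nothing to derive. If it excludes a value given by $I$, then $\Gamma$ contains a unit clause of $I$. If $B$ is an explanation, apply Lemma~\ref{lem:cases} to the variables of the scope whose side is not listed, and use $(\ast)$.

Let $B$ be a resolvent of $B'$ and $B''$ on $X$. If the side of $X$ is not listed in $B$, apply Lemma~\ref{lem:cases} to $X$. In all cases a cell of $B(X)$ is now fixed. It lies in $B'(X)$ or in $B''(X)$, say the former. Every other variable listed in $B'$ is listed in $B$, and its chosen cell lies in its side in $B'$. So one of the clauses derived for $B'$ is falsified.

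Each clause costs at most $2q^k$ steps, and the last block gives the empty clause.
\end{proof}

\emph{Bounds propagation} starts from the domains restricted by $I$. A step removes an initial or final segment from the interval of a variable $X$, provided that some checker rejects the current box with $X$ restricted to this segment. Propagation \emph{fails} when an interval becomes empty.

\begin{corollary}\label{cor:prop}
If bounds propagation on $\net$ under $I$ fails after $t\geq1$ steps, then $\bin(\net)|_I$ has a refutation of length $(st)^{O(k)}$.
\end{corollary}

\begin{proof}
For each variable $Y$, maintain the block $N_Y$ whose only listed side is the complement of the current interval of $Y$. These blocks are initially trivial. The box rejected at a step is an explanation. Resolve it with $N_Y$ for the other variables $Y$ of the scope, and then with $N_X$. This gives the new $N_X$. At the failure, $N_X$ has no listed side. This lazy refutation has width at most $k$ and size $O(k^2t+s)$, so Theorem~\ref{th:narrow} applies.
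\end{proof}

For example, consider a monotone real circuit \cite{Pudlak97} of fan-in two whose wires carry integers in binary and whose gates are given as Boolean circuits. Make each gate a ternary constraint, with a checker that evaluates the gate at the lowest and highest corners of the box, and require the output to be less than $c$. Let $I^+$ be the completion of $I$ by zeros. If the output on $I^+$ is less than $c$, then $I^+$ extends to a solution. Otherwise one pass of bounds propagation fails. So clause learning computes every threshold of such a circuit at polynomial cost.

A solver that branches on bounds and learns nogoods produces blocks of large width, for which Theorem~\ref{th:narrow} is exponential. The next three subsections remove the dependence on the width.

\subsection{A pigeonhole lemma}

Let $Z$ be a set of variables. The \emph{conjunction clauses of order $d$ on $Z$} use a new variable $\pv{\tau}$ for each $\tau\subseteq Z$ with $|\tau|\leq d$. They are
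\[
\overline{\pv{\tau}}\vee v\quad(v\in\tau),\qquad
\pv{\tau}\vee\bigvee_{v\in\tau}\bar v,\qquad
\overline{\pv{\tau}}\vee\overline{\pv{\tau'}}\vee\pv{\tau\cup\tau'}\quad(|\tau\cup\tau'|\leq d).
\]
They hold when each $\pv\tau$ is the conjunction of $\tau$. Two subsets of $Z$ \emph{clash} in $\Phi$ if $\Phi$ has a clause $\bar v\vee\bar v'$ with $v$ in the first and $v'$ in the second.

\begin{lemma}[after \cite{MPW}]\label{lem:php}
Let $\nu=2^t$ with $t\geq1$, and let $\Phi$ contain the conjunction clauses of order $2t$ on a nonempty set $Z$. For each \emph{pigeon} $\pi\in[\nu]^2$ and \emph{hole} $a\in[\nu]$, let $\mathcal{T}(\pi,a)$ be a family of subsets of $Z$ of size at most two. Suppose that
\begin{enumerate}
\item for each $\pi$, $\Phi$ contains the clause $\bigvee_a\bigvee_{\tau\in\mathcal{T}(\pi,a)}\pv\tau$;
\item for $\pi\neq\pi'$, every member of $\mathcal{T}(\pi,a)$ clashes with every member of $\mathcal{T}(\pi',a)$.
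\end{enumerate}
Then $\Phi$ has a refutation of length $(\nu|Z|)^{O(t)}$.
\end{lemma}

\begin{proof}
Let $\Theta\leq(|Z|+1)^{2t}$ be the number of variables $\pv\tau$. For $0\leq r\leq t$, a \emph{system of rank $r$} consists of a set $H$ of $2^{t-r}$ holes and of families $\mathcal{S}(a,h)$, for $a\in[\nu]$ and $h\in H$, of subsets of $Z$ of size at most $2r$. The members of $\mathcal{S}(a,h)$ must clash with those of $\mathcal{S}(a',h)$ whenever $a\neq a'$. The clauses of the system are
\[
D_a=\bigvee_{h\in H}\ \bigvee_{\tau\in\mathcal{S}(a,h)}\pv\tau\qquad(a\in[\nu]).
\]
We show that $\Phi$ together with the clauses of any system of rank $r$ has a refutation of length at most $L_r$, where
\[
L_t=\Theta+1,\qquad L_r=\nu^2(\Theta+1)+(\nu+1)L_{r+1}.
\]

Let $r=t$, so that $H=\{h\}$. For $\tau\in\mathcal{S}(1,h)$, assuming $\pv\tau$ falsifies all the literals of $D_2$ by unit resolution, because of the clashes. So $\overline{\pv\tau}$ is learnable. These unit clauses falsify $D_1$.

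Let $r<t$. For a pigeon $\pi$ and $h\in H$, put
\[
\mathcal{S}'(\pi,h)=\{\tau\cup\tau' : a\in[\nu],\ \tau\in\mathcal{T}(\pi,a),\ \tau'\in\mathcal{S}(a,h)\},
\qquad
D'_\pi=\bigvee_{h\in H}\ \bigvee_{\rho\in\mathcal{S}'(\pi,h)}\pv\rho .
\]
For $\pi\neq\pi'$, a member of $\mathcal{S}'(\pi,h)$ clashes with any member of $\mathcal{S}'(\pi',h)$. Indeed, their first parts clash if they use the same $a$, and their second parts clash otherwise.

For $\tau\in\mathcal{T}(\pi,a)$, the clause $D'_\pi\vee\overline{\pv\tau}$ is learnable: under its negation, the conjunction clauses of the third kind falsify $D_a$. Then $D'_\pi$ is learnable by the first hypothesis. So all the $D'_\pi$ are obtained in at most $\nu^2(\Theta+1)$ steps.

Split $H$ into two halves $H_1$ and $H_2$. For $i\in[\nu]$, let
\[
E_i=\bigvee_{j\in[\nu]}\ \bigvee_{h\in H_2}\ \bigvee_{\rho\in\mathcal{S}'((i,j),h)}\pv\rho .
\]
For fixed $i$, the families $\mathcal{S}'((i,j),h)$ with $j\in[\nu]$ and $h\in H_1$ form a system of rank $r+1$. The disjunction of its $j$-th clause and of $E_i$ contains $D'_{(i,j)}$. By induction and Lemma~\ref{lem:context}, $E_i$ has a derivation of length at most $L_{r+1}$. Now $E_1,\dots,E_\nu$ are the clauses of another system of rank $r+1$, whose families are $\bigcup_j\mathcal{S}'((i,j),h)$ for $i\in[\nu]$ and $h\in H_2$. At most $L_{r+1}$ further steps give the empty clause.

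To conclude, take $H=[\nu]$, $\mathcal{S}(a,a)=\{\emptyset\}$, and let the other families be empty. This is a system of rank $0$. Its only clause is $\pv\emptyset$, which belongs to $\Phi$. The recurrence gives $L_0=(\nu|Z|)^{O(t)}$.
\end{proof}

\subsection{Eliminating comparisons with constants}

A \emph{word} is a nonempty sequence $W=(w_1,\dots,w_n)$ of propositional variables. Given $u\in\{0,1\}^n$, let $l_j$ be the literal stating $w_j=u_j$. The \emph{test} $e\leftrightarrow(W=u)$, where $e$ is a new variable, consists of the clauses $\bar e\vee l_j$ for $j\in[n]$ and $e\vee\bar l_1\vee\dots\vee\bar l_n$.

\begin{theorem}\label{th:elim}
Let $\mathcal{W}$ be a list of $m\geq1$ words of length at most $b$, where $b\geq2$. Let $q\geq1$ and $M=mbq$. One can construct in time $M^{O(\log M)}$ a formula $\eta$, on the variables of these words and on new variables, with the following properties.
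\begin{enumerate}
\item Every assignment of the variables of the words extends to a model of $\eta$.
\item Let $\psi$ be any formula without the new variables, and let $\Delta$ be any set of at most $q$ tests on words of $\mathcal{W}$. If $\psi\wedge\Delta$ has a refutation of length $L$, then $\psi\wedge\eta$ has a refutation of length $L\cdot M^{O(\log M)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Fingerprints.} Let $R=\lceil\log b\rceil$, and pad all words and constants with zeros to length $2^R$. Let $\nu=2^t$ be the least power of two with $\nu\geq q2^R$. Let $p$ be a prime with $\nu^2\leq p\leq2\nu^2$. A \emph{seed} is a sequence $\sigma$ of at most $R$ elements of $\F_p$, and $\varepsilon$ is the empty seed. For $a\in\F_p^{2^R}$, define a vector $a^\sigma$ of length $2^{R-|\sigma|}$ by
\[
a^\varepsilon=a,\qquad a^{\sigma\alpha}_j=a^\sigma_{2j-1}+\alpha\,a^\sigma_{2j}.
\]
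When $|\sigma|=R$, this vector is a single field element.

\medskip\noindent
\emph{The formula $\eta$.} For each $W\in\mathcal{W}$, seed $\sigma$, position $j$ and value $c\in\F_p$, introduce a variable $\pv{W^\sigma_j=c}$. Let $Z_\sigma$ be the set of these variables with seed $\sigma$. The formula contains:
\begin{description}
\item[(a)] binary clauses for $\pv{W^\varepsilon_j=1}\leftrightarrow w_j$ and $\pv{W^\varepsilon_j=0}\leftrightarrow\bar w_j$, and the unit clause $\pv{W^\varepsilon_j=0}$ at each padded position;
\item[(b)] for each $W,\sigma,j$, the clause $\bigvee_c\pv{W^\sigma_j=c}$ and the binary clauses that forbid two different values;
\item[(c)] for $|\sigma|<R$, the clauses $\pv{W^\sigma_{2j-1}=c}\wedge\pv{W^\sigma_{2j}=d}\rightarrow\pv{W^{\sigma\alpha}_j=c+\alpha d}$;
\item[(d)] for $|\sigma|<R$, the conjunction clauses of order $2t$ on $Z_\sigma$.
\end{description}
Giving each variable its intended value proves the first property. There are at most $2p^R$ seeds, and $|Z_\sigma|\leq m2^Rp$. Since $p=M^{O(1)}$ and $R,t=O(\log M)$, the size is $M^{O(\log M)}$. Nothing in $\eta$ depends on $\psi$ or $\Delta$.

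\medskip\noindent
\emph{Collisions.} Now fix $\psi$ and $\Delta$. Let $|\sigma|<R$ and $\alpha\in\F_p$. Consider a test $e\leftrightarrow(W=u)$ and a position $j$ of $W^{\sigma\alpha}$. A \emph{collision for $(\sigma,\alpha)$ at $(e,j)$} is a set $\{\pv{W^\sigma_{2j-1}=c},\pv{W^\sigma_{2j}=d}\}$ such that
\[
(c,d)\neq(u^\sigma_{2j-1},u^\sigma_{2j})\qquad\text{and}\qquad c+\alpha d=u^{\sigma\alpha}_j .
\]
Let $K(\sigma,\alpha)$ be the disjunction of the variables $\pv\tau$ over all collisions $\tau$ for $(\sigma,\alpha)$. Define
\[
\Gamma_\varepsilon=\text{the empty clause},\qquad \Gamma_{\sigma\alpha}=\Gamma_\sigma\vee K(\sigma,\alpha).
\]
We derive all the clauses $\Gamma_\sigma$, by decreasing length of $\sigma$.

\medskip\noindent
\emph{Seeds of length $R$.} Fix such a seed $\sigma$. For a test $e\leftrightarrow(W=u)$, let $y_e=\pv{W^\sigma_1=u^\sigma_1}$. We show that $y_e$ can play the role of $e$ under $\neg\Gamma_\sigma$.

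The clause $y_e\vee\bigvee_j\bar l_j$ is learnable, since (a) and (c) compute the fingerprint from the bits.

For the other clauses of the test, consider a prefix $\rho\alpha$ of $\sigma$ and a position $j$ of $W^{\rho\alpha}$. Write
\[
g=\pv{W^{\rho\alpha}_j=u^{\rho\alpha}_j},\qquad g'_c=\pv{W^\rho_{2j-1}=c},\qquad g''_d=\pv{W^\rho_{2j}=d}.
\]
For every $(c,d)\neq(u^\rho_{2j-1},u^\rho_{2j})$, the clause $\Gamma_\sigma\vee\bar g\vee\overline{g'_c}\vee\overline{g''_d}$ is learnable. Indeed, if $c+\alpha d\neq u^{\rho\alpha}_j$, then (c) and (b) give a conflict. Otherwise $\{g'_c,g''_d\}$ is a collision, and (d) makes a literal of $\Gamma_\sigma$ true. With the long clauses of (b), we then learn
\[
\Gamma_\sigma\vee\bar g\vee\overline{g'_c}\quad(c\neq u^\rho_{2j-1}),\qquad
\Gamma_\sigma\vee\bar g\vee\overline{g''_d}\quad(d\neq u^\rho_{2j}).
\]
From $\neg\Gamma_\sigma$ and $g$, unit resolution now derives that the entries $2j-1$ and $2j$ of $W^\rho$ agree with those of $u^\rho$. Once this is done for all $\rho\alpha$ and $j$, unit resolution derives every $l_j$ from $\neg\Gamma_\sigma$ and $y_e$. So the clauses $\Gamma_\sigma\vee\bar y_e\vee l_j$ are learnable. For all the tests together, this takes $O(q2^Rp^2)$ steps.

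Replace each $e$ by $y_e$ in the given refutation of $\psi\wedge\Delta$. By the two parts of Lemma~\ref{lem:context}, we obtain $\Gamma_\sigma$ in $L$ further steps.

\medskip\noindent
\emph{Shorter seeds.} Let $|\sigma|<R$, and suppose that all the $\Gamma_{\sigma\alpha}$ have been derived. Take $\nu^2$ distinct values of $\alpha$ as pigeons. Assign distinct holes to the pairs $(e,j)$, of which there are at most $\nu$. Let $\mathcal{T}(\alpha,(e,j))$ be the family of collisions for $(\sigma,\alpha)$ at $(e,j)$, and give empty families to the unused holes.

Take two collisions at the same $(e,j)$, for $\alpha\neq\alpha'$. If they had the same pair $(c,d)$, the nonzero vector $(x,y)=(c-u^\sigma_{2j-1},\,d-u^\sigma_{2j})$ would satisfy $x+\alpha y=x+\alpha'y=0$, which is impossible. So they give different values to one entry of $W^\sigma$, and they clash by (b).

Lemma~\ref{lem:php}, with $Z=Z_\sigma$, refutes $\eta\wedge\bigwedge_\alpha K(\sigma,\alpha)$ in $M^{O(\log M)}$ steps. Since $K(\sigma,\alpha)\vee\Gamma_\sigma=\Gamma_{\sigma\alpha}$, Lemma~\ref{lem:context} turns this refutation into a derivation of $\Gamma_\sigma$.

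\medskip
The last clause derived is $\Gamma_\varepsilon$, which is empty. The total length is at most $2p^R\bigl(L+M^{O(\log M)}\bigr)$.
\end{proof}

\begin{example}
Let $W$ have two bits and $u=(0,1)$. The fingerprints of $W$ and $u$ are $w_1+\alpha w_2$ and $\alpha$. The value $W=(0,0)$ is mistaken for $u$ only when $\alpha=0$, and $W=(1,0)$ only when $\alpha=1$. The refutation does not determine which $\alpha$ is safe for each test, since the combinations would be exponentially many. It only uses the fact that one test spoils at most one $\alpha$ at each position.
\end{example}

\subsection{Simulating lazy clause generation}

\begin{theorem}\label{th:main}
Given a network $\net$ of size $s$ and arity $k$, and an integer $T\geq1$, one can construct in time $(sT)^{O(k+\log sT)}$ an encoding $\phi$ of $\net$ with the following property. For every partial assignment $I$ of the inputs, if $\net$ has a lazy refutation under $I$ of size at most $T$, then $\phi|_I$ has a refutation of length $(sT)^{O(k+\log sT)}$.
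\end{theorem}

\begin{proof}
For each variable $X$ and each $\lambda$ between $1$ and its length, take the word formed by the first $\lambda$ bits of $X$. There are at most $s$ such words, of length at most $s$. Let $\eta$ be the formula of Theorem~\ref{th:elim} for these words and $q=4sT$. Let $\phi=\bin(\net)\wedge\eta$. It is an encoding of $\net$, by the first property of $\eta$.

Fix $I$ and a lazy refutation of size at most $T$, and take the partitions of Lemma~\ref{lem:cells}. For every cell $u$ of every variable $X$, introduce the test $e_{X,u}\leftrightarrow\langle X,u\rangle$. Let $\Delta$ be the set of these tests, of which there are at most $q$. Two cells of $X$ differ at some bit that both specify. Hence, from $\langle X,u\rangle$, unit resolution on $\Delta$ makes $e_{X,u}$ true and makes $e_{X,u'}$ false for every other cell $u'$.

Translate a block $B$ into the single clause
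\[
C(B)=\bigvee\{e_{X,u} : \text{the cell $u$ of $X$ is disjoint from } B(X)\}.
\]
We derive these clauses in order from $\bin(\net)|_I\wedge\Delta$, each by Lemma~\ref{lem:cases} with $\Gamma=C(B)$. Any case in which a chosen cell lies outside $B$ gives a conflict at once, because it makes a literal of $C(B)$ true. It remains to consider the cases in which all chosen cells lie inside $B$.

\begin{enumerate}
\item If $B$ is trivial, branch on the variable that makes it so. Either no case remains, or the chosen value contradicts $I$.
\item If $B$ is an explanation, branch on the scope of the checker. The product of the chosen cells is rejected, and $(\ast)$ gives a conflict.
\item If $B$ is a resolvent of $B'$ and $B''$, branch on the pivot $X$. The chosen cell $u$ lies in $B'(X)$ or in $B''(X)$, say the former. The literals of $C(B')$ on $X$ concern cells other than $u$, so they become false. Its literals on any other variable $Y$ belong to $C(B)$, since $B(Y)\subseteq B'(Y)$. So $C(B')$ is falsified.
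\end{enumerate}

The last block is translated into the empty clause. Thus $\bin(\net)|_I\wedge\Delta$ has a refutation of length at most $2Tq^k$. Apply Theorem~\ref{th:elim} with $\psi=\bin(\net)|_I$ and $M\leq4s^3T$.
\end{proof}

All the steps are explicit, so the refutation of $\phi|_I$ can be computed from the lazy one within the same bound. By Lemma~\ref{lem:global}, the network may also contain linear inequalities and \textsc{alldifferent} constraints of any arity, with the explanations listed there.

\subsection{Consequences}

Say that a matching function $f$ is \emph{computed lazily with cost $S$ and arity $k$} if some network of size at most $S$ and arity $k$ has a lazy refutation of size at most $S$ under $I$ when $f(I)=\texttt{yes}$, and a solution extending $I$ when $f(I)=\texttt{no}$.

\begin{corollary}\label{cor:equiv}
A family of matching functions is computed by clause learning with quasi-polynomial cost if and only if it is computed lazily with quasi-polynomial cost and polylogarithmic arity.
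\end{corollary}

\begin{proof}
One direction is Theorem~\ref{th:main}. For the other, split the long clauses of a formula into clauses of size three, using new variables. This gives a network of Boolean variables of arity three, in which a checker rejects the boxes that falsify its clause. The original clauses are resolvents of their pieces, and a resolution refutation is a lazy refutation.
\end{proof}

The second consequence concerns Kraj\'{\i}\v{c}ek's system $\mathrm{R(CP)}$ of resolution over cutting planes \cite{Krajicek}. Its lines are disjunctions of inequalities $\ell\geq c$ on 0/1 variables, with integer coefficients in binary. Its axioms are the input inequalities, the bounds of the variables, and the lines $(\ell\geq c)\vee(-\ell\geq1-c)$. From $\Gamma\vee E$ and $\Gamma\vee E'$ one may derive $\Gamma\vee E''$, where $E''$ is a nonnegative integer combination of $E$ and $E'$, or is obtained from $E$ by division and rounding. One may also weaken a line or delete a false constant inequality. Size is measured in bits and includes the input.

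\begin{corollary}\label{cor:rcp}
Let $A(x,y)$ and $B(x,z)$ be systems of inequalities $\ell\geq c$ on 0/1 variables, where the variables $x$ have nonpositive coefficients in $A$. From an $\mathrm{R(CP)}$ refutation of $A\wedge B$ of size $S$, one can construct in time $S^{O(\log S)}$ a \textsc{cnf} formula $\phi$ such that, for every 0/1 vector $\xi$ and $I=\{x_i:\xi_i=1\}$:
\begin{enumerate}
\item if $A(\xi,y)$ is satisfiable, then $\phi|_I$ is satisfiable;
\item if $B(\xi,z)$ is satisfiable, then $\phi|_I$ has a refutation of length $S^{O(\log S)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Count the bounds on $y$ as part of $A$, and the other bounds as part of $B$. Write each inequality of the refutation as $\ell(y)+\ell'(x,z)\geq c$. Build a network with inputs $x$ and an integer variable $X_\ell$ for each form $\ell$ that occurs, with a domain containing all the values of $\ell$. Its constraints are:
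\begin{itemize}
\item $X_0=0$, where $0$ is the zero form;
\item $X_\ell+\ell'(x)\geq c$ for each inequality of $A$;
\item the linear equation between the $y$-parts in each splitting axiom, combination or division, namely $X_\ell+X_{-\ell}=0$, or $X_{\lambda\ell_1+\mu\ell_2}=\lambda X_{\ell_1}+\mu X_{\ell_2}$, or $X_{d\ell}=dX_\ell$.
\end{itemize}
Write each equation as two inequalities, and decompose all the inequalities by Lemma~\ref{lem:global}. If $A(\xi,y)$ holds, then $x=\xi$ and $X_\ell=\ell(y)$ give a solution.

Suppose that $B(\xi,\zeta)$ holds. Replace each inequality of the refutation by the bound literal $X_\ell\geq c-\ell'(\xi,\zeta)$, so that each line becomes a block. For a combination or a division, consider the block in which the active premises hold and the new inequality fails. The corresponding equation is violated in a fixed direction throughout this block. The same is true for the block of a splitting axiom. It is also true, with the equation $X_0=0$, for the block of an inequality of $B$ and for the block in which a false constant inequality holds.

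For an inequality of $A$, the corresponding constraint is violated throughout the block where $X_\ell<c-\ell'(\xi)$ and $x_i=1$ for all $x_i\in I$. This uses the sign of the coefficients of $x$. The sides on $x$ are then removed by resolution with trivial blocks.

By Lemma~\ref{lem:global}, all these blocks have derivations of polynomial size. With them, each inference takes a bounded number of resolution steps. We obtain a lazy refutation of size $S^{O(1)}$, and Theorem~\ref{th:main} applies.
\end{proof}

When there are no variables $x$, Corollary~\ref{cor:rcp} states that the interpolation pair of $\mathrm{R(CP)}$ reduces in quasi-polynomial time to the canonical pair of resolution (see \cite{PudlakPairs} for these pairs). With \cite{AB}, this shows that interpolation for $\mathrm{R(CP)}$, with coefficients of any size, is no harder than interpolation for $\mathrm{Res}(2)$, up to quasi-polynomial reductions.

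\section{Synthesis and perspectives}\label{sec:synthesis}

A lazy clause generation solver differs from a \textsc{sat} solver by its integer variables, its programmed propagators, and the literals it creates during search. For monotone bounds propagators of bounded or polylogarithmic arity, these three features together give at most a quasi-polynomial gain in expressive power over clause learning on a fixed formula. For bounds propagation at fixed arity, the gain is at most polynomial. This answers the question of \cite{Bailleux} on dedicated solvers for this class of propagators.

The results have three limitations. First, they provide short refutations and a way to compute them from a run of the lazy solver. They do not show that a standard branching heuristic finds them.

Second, the encoding of Theorem~\ref{th:main} depends on the budget $T$, and it is too large for practical use. It improves on the order encoding only when the number of bits is well above $\log^2 sT$. We do not know whether the overhead can be made polynomial. In our proof, both the number of seeds and the pigeonhole lemma would have to be improved.

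Third, we have not characterized clause learning on all polynomial time filtering functions. Global propagators without a suitable decomposition are outside our theorems. The main examples are generalized arc consistency for \textsc{alldifferent} and Gaussian elimination for parity constraints. Both are beyond unit resolution \cite{BKNW,GK}, and we leave open whether they are beyond clause learning. Corollary~\ref{cor:rcp} indicates what a negative answer would involve. Let a matching function be specified by two polynomial size systems $A$ and $B$ as in that corollary. A proof that all its encodings have more than quasi-polynomial cost would give a lower bound of the same kind for $\mathrm{R(CP)}$ with Boolean axioms. To our knowledge, no superpolynomial lower bound is known for that system.

\end{document}
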